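# Halving the Duality Gap with Entropy Based Directions in the Wide Neighborhood Takes Θ(n ln ln n) Iterations in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible primal-dual algorithms for linear optimization that use the entropy based search directions of Karimi, Luo and Tunçel and stay in the wide neighborhood $\mathcal N_\infty^-(1/2)$. We construct problems with $n$ variables and real data, and points of this neighborhood, from which halving the duality gap takes $\Omega(n\ln\ln n)$ iterations, however the step sizes and the nonnegative entropy weights are chosen. This is sharp: longest steps with any fixed positive weight reduce the gap by a factor $\epsilon$ in $O(n\ln(1/\epsilon)+n\ln\ln n)$ iterations. The previous bound was $O(n\ln n\ln(1/\epsilon))$. The term $n\ln\ln n$ disappears if the starting point is central. The exact plane search, however, reaches our bad points from the central path in two iterations. On these problems it is therefore slower at halving the gap than every fixed positive weight, by a factor $\Omega(\ln\ln n)$.

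## 1. Introduction

A path-following interior-point algorithm is specified by its search directions, its neighborhood of the central path, and its rule for choosing a step. We ask what the best rule can achieve for the entropy based directions in the wide neighborhood, and whether the greedy rule achieves it.

We work with the linear programming (LP) pair

$$\text{(P)}\quad \min\{c^\top x: Ax=b,\ x\ge0\},\qquad \text{(D)}\quad \max\{b^\top y: A^\top y+s=c,\ s\ge0\},$$

where $A$ has $n$ columns and full row rank. Let $\mathcal F_+$ be the set of feasible pairs $(x,s)>0$, let $X,S$ be the corresponding diagonal matrices, and let $e$ be the vector of ones. Put

$$\mu:=\frac{x^\top s}{n},\qquad u:=\frac{Xs}{\mu},\qquad \delta:=\frac1n\sum_{j=1}^n u_j\ln u_j .$$

The entropy $\delta$ lies in $[0,\ln n]$ and vanishes exactly on the central path $u=e$. Our neighborhood throughout is

$$\mathcal N:=\mathcal N_\infty^-(1/2)=\{(x,s)\in\mathcal F_+:\ u_j\ge 1/2\text{ for all }j\}.$$

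A displacement $(d_x,d_s)$ is obtained from the system

$$Ad_x=0,\qquad A^\top d_y+d_s=0,\qquad Sd_x+Xd_s=XS\rho, \tag{1}$$

with

$$\rho_j=-\alpha+z(\delta-\ln u_j). \tag{2}$$

For $z=\alpha\eta$, this is a step of size $\alpha$ along the direction with entropy weight $\eta\ge0$ introduced by Karimi, Luo and Tunçel [4].

The closest earlier results are those of [4] and [10]. Tunçel and Todd [10] treated $\eta=1$ in a neighborhood that also bounds $u$ from above, and obtained $O(n\ln(1/\epsilon))$ iterations. For $\mathcal N$ and constant $\eta$, Theorem 4.1 of [4] gives $O(n\ln n\ln(1/\epsilon))$. Theorem 4.2 there removes the factor $\ln n$, but it uses a direction outside the family (2). The same paper proposes an exact plane search, which maximizes $\alpha$ over all $\eta$ in each iteration. In its experiments this rule needs fewer iterations than every fixed weight tested. For comparison, the classical Newton direction needs $O(n\ln(1/\epsilon))$ iterations from any point of $\mathcal N$ [5, 6], and Ai and Zhang [1] obtain $O(\sqrt n\ln(1/\epsilon))$ in a related wide neighborhood.

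As for lower bounds, Todd and Ye [9] showed that long-step primal-dual algorithms can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Mut and Terlaky [7] obtained every exponent below $1/2$ for a predictor-corrector algorithm. Powell [8] forced Karmarkar's algorithm to take order $n$ iterations. The exponential bound of Allamigeon, Benchimol, Gaubert and Joswig [2] concerns an enormous range of $\mu$. None of these examples gives more than order $n$ iterations per halving of the gap. Our construction borrows two devices from this literature: constraints tangent to a convex curve [8], and repeated constraints that steer the iterates [3].

Section 2 collects some properties of a single step. In Section 3 we show that longest steps with a fixed weight $\eta>0$ need $O(n\ln(1/\epsilon)+n\ln(1+\delta_0))$ iterations, where $\delta_0$ is the initial entropy. In Section 4 we construct our LP problems and compute the first two iterations of the exact plane search from a central point. In Section 5 we prove the main result: from the point so reached, every sequence of steps (1)–(2) with $\alpha,z\ge0$ and iterates in $\mathcal N$ needs $\Omega(n\ln\ln n)$ steps to halve the gap. Thus the factor $\ln n$ in [4, Theorem 4.1] can be replaced by an additive term $n\ln\ln n$, and by no smaller additive term. Section 6 concludes, and the longer calculations are in Appendix A.

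## 2. Entropic steps and basic properties

Let $(x,s)\in\mathcal N$. A pair $(\alpha,z)\in[0,1)\times[0,\infty)$ is *admissible* if the point $(x^+,s^+):=(x+d_x,s+d_s)$ given by (1)–(2) lies in $\mathcal N$. We then call the move an *entropic step*. Pure centering steps ($\alpha=0$) and pure affine-scaling steps ($z=0$) are included.

**Algorithm 2.1** ([4], Algorithm 4.1 and Section 5). Given a point of $\mathcal N$ with parameter $\mu_0$, and $\epsilon\in(0,1/2]$, repeat one of the following until $\mu\le\epsilon\mu_0$.

- *Longest step with weight $\eta$:* take the admissible pair $(\alpha,\eta\alpha)$ with the largest $\alpha$.
- *Exact plane search:* take any admissible pair $(\alpha,z)$ with the largest $\alpha$.

If the available values of $\alpha$ accumulate at $1$, one step reaches the required accuracy and the algorithm stops.

We use the relative displacements $p:=X^{-1}d_x$ and $q:=S^{-1}d_s$. For any right-hand side $\rho$ in (1), they are unique and satisfy

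$$p+q=\rho,\qquad \sum_j u_jp_jq_j=0. \tag{3}$$

Let $\omega(t):=t-\ln(1+t)\ge0$ for $t>-1$. From $\omega'(t)=t/(1+t)$ we get

$$\omega(t)\le \frac{t^2}{2(1-|t|)}\ \text{ if }|t|<1,\qquad t^2\le8\,\omega(t)\ \text{ if }\omega(t)\le1. \tag{4}$$

**Lemma 2.1.** *An entropic step satisfies $\mu^+=(1-\alpha)\mu$. For every $j$, it satisfies $\rho_j>-2$ and*

$$x_j^+s_j^+\le x_js_j(1+\rho_j/2)^2\le x_js_j\exp(\rho_j), \tag{5}$$

$$\ln u_j^+-\ln u_j=z(\delta-\ln u_j)+\omega(-\alpha)-\omega(p_j)-\omega(q_j). \tag{6}$$

*Proof.* We have $x_j^+s_j^+=x_js_j(1+p_j)(1+q_j)$, with both factors positive. The first claim, which is [4, Lemma 4.1], follows from (3) and $\sum_ju_j(\delta-\ln u_j)=0$. The arithmetic-geometric mean inequality gives (5), and taking logarithms gives (6). ∎

**Lemma 2.2.** *If $(\alpha,z)$ is admissible, $\varphi\in[0,1]$ and $\varphi\alpha\le1/2$, then $(\varphi\alpha,\varphi z)$ is admissible.*

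*Proof.* See Appendix A. ∎

## 3. Iteration complexity analysis for bounded weights

For a point of $\mathcal N$, define

$$\bar\delta:=\delta+\ln2,\qquad \Gamma:=\frac1n\sum_ju_j(\ln u_j-\delta)^2,\qquad M:=\max_j\ln(2u_j).$$

Under the probabilities $u_j/n$, the numbers $\ln(2u_j)\in[0,M]$ have mean $\bar\delta$ and variance $\Gamma$. Hence

$$\Gamma\le M\bar\delta\le\bar\delta\ln(2n). \tag{7}$$

An estimate of this kind, which is tight, is the source of the factor $\ln n$ in [4]. The next two lemmas show that when a large $\Gamma$ shortens a step, it also reduces the entropy.

**Lemma 3.1.** *Let $\alpha,z\ge0$. If $\alpha+z(1+\ln n)<1$ and $n(\alpha^2+z^2\Gamma)\le2z\bar\delta$, then $(\alpha,z)$ is admissible.*

*Proof.* As in [6], (3) and $p_kq_k\le\rho_k^2/4$ give

$$u_jp_jq_j\ge-\frac14\sum_ku_k\rho_k^2=-\frac n4(\alpha^2+z^2\Gamma)\ge-\frac{z\bar\delta}{2}.$$

The function $v\mapsto v(1-\alpha+z(\delta-\ln v))$ is increasing on $[1/2,n]$, so $u_j(1+\rho_j)\ge(1-\alpha+z\bar\delta)/2$. Adding, we get $u_j(1+p_j)(1+q_j)\ge(1-\alpha)/2$. The hypotheses also hold for $(\varphi\alpha,\varphi z)$ with $0\le\varphi\le1$, so positivity follows by continuity. ∎

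**Lemma 3.2.** *Every entropic step satisfies $zM\le4+z$ and*

$$\bar\delta^+\le\bar\delta+\frac{(z+\alpha)\bar\delta}{1-\alpha}-\frac{z\Gamma}{1-\alpha}\Big(1-\frac\alpha2-\frac{zM}4\Big).$$

*Proof.* See Appendix A. ∎

**Theorem 3.1.** *Fix $0<\eta_1\le\eta_2$. Start at any point of $\mathcal N$, with entropy $\delta_0$, and take longest steps with weights in $[\eta_1,\eta_2]$, which may vary between iterations. Then Algorithm 2.1 stops after*

$$O\big(n\ln(1/\epsilon)+n\ln(1+\delta_0)\big)$$

*iterations. The constant depends only on $\eta_1$ and $\eta_2$.*

*Proof.* By (7) and Lemma 3.2, we have $z\Gamma\le(4+z)\bar\delta$ and $1-\alpha/2-zM/4\ge-\alpha/2-z/4$. Since $z\le\eta_2\alpha$, there is $C=C(\eta_2)\ge1+\eta_2$ such that every step satisfies

$$\bar\delta^+/\bar\delta\le1+C\alpha/(1-\alpha)\le(1-\alpha)^{-C}.$$

So the potential $\Phi:=\ln\bar\delta+(2C+1)\ln\mu$ falls by at least $\alpha$. If $\alpha+z(1+\ln n)\ge1/2$, this decrease is $\Omega(1/n)$.

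Otherwise, Lemma 3.2 gives $\bar\delta^+/\bar\delta\le1+2C\alpha-z\Gamma/(2\bar\delta)$, so $\Phi$ falls by at least $\alpha+z\Gamma/(2\bar\delta)$. The step cannot be lengthened, so Lemma 3.1 implies $\alpha>0$ and $n(\alpha^2+z^2\Gamma)\ge2z\bar\delta$. As $2\bar\delta>1$, this yields

$$\frac{\alpha}{\eta_1}+\frac{z\Gamma}{2\bar\delta}\ge\frac1n .$$

Thus $\Phi$ falls by $\Omega(1/n)$ in every iteration. While $\mu>\epsilon\mu_0$, its total decrease is at most $\ln(1+\delta_0/\ln2)+(2C+1)\ln(1/\epsilon)$. ∎

The exact plane search does not bound its weights, so it needs a separate estimate.

**Proposition 3.1.** *From any point of $\mathcal N$, with $n\geq 3$, the exact plane search stops after $O(n\sqrt{\ln n}\,\ln(1/\epsilon))$ iterations.*

*Proof.* By (7) and Lemma 3.1, the pair $z=1/(n\ln(2n))$, $\alpha=\sqrt{z\ln2/n}$ is always admissible. ∎

## 4. LP problems that misdirect the exact plane search

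We first describe the idea. By (6), a relative change $q_j$ of a dual slack lowers $\ln u_j$ by about $q_j^2/2$. Suppose that $u_j$ starts at $1/2$ and that the other terms of (6) can raise its logarithm by only $O(1/L)$ in total. If $s_j$ has to oscillate $\sqrt n$ times, the Cauchy–Schwarz inequality forces $\Omega(nL)$ steps.

We build two such coordinates, called *sensors*. The first oscillates when the gap decreases, and the second when the algorithm centers. Entropic centering shrinks a product $u_j=\exp(\ell)$ by a constant factor once $\sum z$ reaches about $1/\ell$. Groups of variables with geometrically spaced values of $\ell$ therefore shrink one after another, and there is room for $L\asymp\ln\ln n$ of them. A group whose $u_j$ sum to $n/L^2$ can drive $\sqrt n/L$ oscillations. Together the groups drive $\sqrt n$ oscillations, while they pass only $O(1/L)$ to each of the other coordinates.

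### 4.1. The construction

Fix a sufficiently small absolute constant $\kappa>0$, and let $n$ be large in terms of $\kappa$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are independent of $\kappa$ in the lemmas and proofs below. The symbol $o(\cdot)$ refers to $n\to\infty$, uniformly in all indices. Put

$$L:=\Big\lfloor\frac{\ln\ln n}{8\ln(1/\kappa)}\Big\rfloor,\quad \ell_i:=\kappa^{2i}\sqrt{\ln n},\quad W:=\frac n{L^2},\quad N:=\lfloor\sqrt{\kappa W}\rfloor,\quad a:=n^{-2/5}.$$

Then $\ell_L\ge(\ln n)^{1/4}$ and $\exp(\ell_1)=n^{o(1)}$. There are *blocks* $i=0,\dots,L$, with parameters

$$N_0:=2\lfloor\sqrt n\rfloor,\quad \Lambda_0:=3N_0,\qquad N_i:=N,\quad\Lambda_i:=8N\quad(1\le i\le L).$$

The $n$ variables are as follows.

- Block $i$ has *grid variables* $x_{i,k}$, one for each integer $k\in[2N_i,4N_i]$.
- There are two sensors. Sensor $\sigma_0$ is attached to block $0$, and sensor $\sigma_1$ to blocks $1,\dots,L$.
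- There are *groups* $H_1,\dots,H_L$ of sizes $m_i:=\lfloor W\exp(-\ell_i)\rfloor$.
- There are two *stoppers* $j_1,j_2$, which will limit the first two steps.
- The remaining $n-o(n)$ variables are split as evenly as possible into groups $H_0,D,R$. Put $m_0:=|H_0|$.

For a group $G$, we write $x_G$ for the average of $x$ over $G$, and similarly for other vectors. For a sensor $\sigma$, let $P_\sigma(x)$ be the sum of the $x_{i,k}$ with $k$ odd, over the blocks attached to $\sigma$. Let $\chi_k$ be $1$ for odd $k$ and $0$ for even $k$.

Set $s^0_j:=1$ on groups and stoppers, $s^0_j:=1/100$ on sensors, and

$$s^0_{i,k}:=(k-\Lambda_i)^2+\nu_i^0+\chi_k/100.$$

Here $\nu_i^0$ is the unique number for which these values are positive and $\sum_k1/s^0_{i,k}=100$. Let $x_j^0:=1/s_j^0$ for all $j$.

Next define a vector $f$, which depends on parameters $r$ and $t$:

| $j$ | $f_j$ |
|---|---|
| grid variables and $H_0$ | $0$ |
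| sensors and $D$ | $-a/2$ |
| $R$ | $ar$ |
| $H_i$, $1\le i\le L$ | $a\exp(\ell_i/2)$ |
| $j_1$ | the negative root of $f(f+a)=(1-a)/2$ |
| $j_2$ | $t$ |

Put

$$g_j:=-a-f_j,\quad h_j:=-\ln\Big(1+\frac{f_jg_j}{1-a}\Big),\quad x^1_j:=x_j^0(1+f_j),\quad s^1_j:=s_j^0(1+g_j).$$

The rows of $A$ are the following $2L+5$ linear forms, where $\beta_0=\gamma_0=0$:

$$\begin{aligned}
&\text{(R1)}\quad \textstyle\sum_kx_{i,k} &&(0\le i\le L),\\
&\text{(R2)}\quad x_\sigma+P_\sigma(x)-100\,x_D &&(\sigma=\sigma_0,\sigma_1),\\
&\text{(R3)}\quad \textstyle(m_ix_{H_i}-\beta_ix_D-\gamma_ix_R)/\Lambda_i-2\sum_kk\,x_{i,k} &&(0\le i\le L),\\
&\text{(R4)}\quad \textstyle\sum_jg_js_j^0x_j .
\end{aligned}$$

Inspecting in turn the columns of the stoppers, the sensors, the $H_i$ and the grid variables shows that these rows are independent. Set $b:=Ax^0$ and $c:=s^0$. Then $(x^0,s^0)$ is the central point with $\mu=1$.

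The columns within a group are identical. By uniqueness in (1), all iterates generated from $(x^0,s^0)$ are constant on each group.

**Lemma 4.1.** *There are $t\in[1/4,1/2]$, $r=(\sqrt2-1)/2+o(1)$, and positive numbers $\beta_i,\gamma_i=O(W)$ for $1\le i\le L$, such that $AX^0f=0$ and $AX^1h=0$.*

*Proof.* See Appendix A. ∎

We fix these parameters. The dual slacks of each block then lie on a parabola, shifted at the odd indices.

**Lemma 4.2.** *There are continuous functions $\theta,\lambda_i,\nu_i,\zeta_\sigma$ on $\mathcal F_+$, with $\theta=1+O(a)$ and $\zeta_\sigma=s_\sigma+O(a)$, such that*

$$s_{i,k}=\theta(k-\lambda_i)^2+\nu_i+\chi_k\zeta_\sigma\qquad(\sigma\text{ the sensor of block }i), \tag{8}$$

$$s_{H_0}=\theta\lambda_0/\Lambda_0,\qquad s_{H_i}=\theta\lambda_i/\Lambda_i+o(1)\quad(1\le i\le L). \tag{9}$$

*Proof.* Write $s-s^0$ as a combination of the rows of $A$. Let $y_\sigma$, $y_i$ and $\tau$ be the coefficients of (R2), (R3) and (R4). The stoppers have slacks $1+g_j\tau>0$, where $g_{j_1}=1/\sqrt2+o(1)$ and $g_{j_2}\le-1/4$. Hence $|\tau|\le4$.

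Put $\theta:=1-a\tau$, $\lambda_i:=\Lambda_i+y_i/\theta$ and $\zeta_\sigma:=\theta/100+y_\sigma$. Completing the square gives (8). Moreover, $s_\sigma=\zeta_\sigma+a\tau/200$ and $s_{H_i}=\theta\lambda_i/\Lambda_i-f_{H_i}\tau$. ∎

### 4.2. The first two iterations

**Proposition 4.1.** *From $(x^0,s^0)$, the exact plane search moves to $(x^1,s^1)$. However ties are broken, its next iterate $(x^*,s^*)$ has $\mu^*=1-o(1)$, $s_G^*=1+o(1)$ for every group $G$, and*

$$u_j^*=\begin{cases}
\frac12+O(n^{-1/11})&\text{on the sensors and }D,\\
1+o(1)&\text{on the grid variables and }H_0,\\
\frac32+o(1)&\text{on }R,\\
(2+o(1))\exp(\ell_i)&\text{on }H_i,\ 1\le i\le L,\\
O(n^{4/5})&\text{on the stoppers.}
\end{cases}$$

*Proof.* See Appendix A. ∎

In the second iteration the plane search takes $z\approx2n^{4/5}$. It thereby magnifies the small deviations from centrality left by the first iteration.

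## 5. A lower bound for the whole entropic family

Consider any sequence of entropic steps from $(x^*,s^*)$ that ends with $\mu\le\frac23\mu^*$. We regard it as a polygonal path. In this section, a sum without an index runs over steps.

The running totals $\sum\alpha$, $\sum z\delta$ and $Z:=\sum z$ are interpolated linearly within each step, with $\delta$ evaluated at the start of the step. Put $Z_i:=\kappa/\ell_i$, so that

$$Z_{i+1}=\frac1{\kappa\ell_i},\qquad Z_{L+1}=o(1/L).$$

We stop the path at the first moment when

$$\sum\alpha=\kappa,\qquad\text{or}\qquad Z=Z_{L+1},\qquad\text{or}\qquad\sum z\delta=\kappa. \tag{10}$$

This moment exists, because the full sequence has $\sum\alpha\ge1/3$. By Lemma 2.2, every point of the stopped path is reached by entropic steps, the last of which may be shortened. All statements below refer to the stopped path, on which $1-2\kappa\le\mu\le1$.

Let $B:=\sum(z\delta+z+\alpha^2)$, taken over this whole path. Then $B\le3\kappa$. Summing (6) up to any point, and using (4) and $u_j\ge1/2$, we obtain

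$$\ln\frac{u_j}{u_j^*}+\sum\big(\omega(p_j)+\omega(q_j)\big)\le B\qquad\text{for every }j. \tag{11}$$

Call the stoppers and the members of $H_1,\dots,H_L$ *heavy*, and all other indices *light*.

**Lemma 5.1.** *At every point of the path:*

1. *$1/3\le x_js_j\le u_j\le2$ for light $j$, and $\sum_{j\text{ heavy}}u_j=O(n/L)$;*
2. *for $G\in\{H_0,D,R\}$, we have $u_G=u_G^*(1+O(B))$, $x_G=x_G^*+O(\kappa)$ and $s_G=1+O(\kappa)$.*

*In particular, $x_D=\frac12+O(\kappa)$ and $\lambda_0=3N_0(1+O(\kappa))$.*

*Proof.* Part 1 follows from (11) and Proposition 4.1. The numbers $u_j^*\exp(B)-u_j$ are nonnegative and sum to $n(\exp(B)-1)$. Each of the three groups has about $n/3$ members, which gives the estimate of $u_G$.

The standard relation $(x-x^*)^\top(s-s^*)=0$ can be written as

$$\sum_j\Big(\sqrt{x_j^*s_j}-\sqrt{x_js_j^*}\Big)^2=\sum_j\Big(\sqrt{x_js_j}-\sqrt{x_j^*s_j^*}\Big)^2 .$$

On the right, the three groups contribute $O(\kappa^2n)$ and the other indices $o(n)$. So $\sqrt{x_G^*s_G}$ and $\sqrt{x_Gs_G^*}$ differ by $O(\kappa)$. Their product is $x_G^*s_G^*(1+O(\kappa))$, so each equals $\sqrt{x_G^*s_G^*}\,(1+O(\kappa))$. This proves part 2, and (9) gives the estimate of $\lambda_0$. ∎

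A block $i\ge1$ is *idle* if $\lambda_i\ge5N$ or $\lambda_i\le N$. The next lemma shows that a sensor detects the parity of $\lambda_i$.

**Lemma 5.2.** *At every point of the path:*

1. *$\sum_kk\,x_{0,k}=100\lambda_0+O(\ln n)$.*
2. *If block $i$ is idle and $k_0\in\{2N,4N\}$ is the end nearer to $\lambda_i$, then $x_{i,k}\le2/(N|k-k_0|)$ for $k\ne k_0$.*
3. *Suppose that $\lambda_i$ is an integer in $[2N_i,4N_i]$ and that all other blocks attached to the same sensor $\sigma$ are idle. Then $s_\sigma<1/20$ if $\lambda_i$ is even, and $s_\sigma>1/4$ if $\lambda_i$ is odd.*

*Proof.* At the central point, $s^0_{0,k}\ge(k-3N_0)^2$ with $3N_0$ even, and $s^0_{i,k}\ge8N(4N-k)$ for $i\ge1$. Hence $P_\sigma(x^0)<3$ for both sensors. By (R2) and Lemma 5.1,

$$x_\sigma+P_\sigma(x)=100\,x_D+P_\sigma(x^0)\in[49,54]. \tag{12}$$

Thus $s_\sigma\ge1/162$, and so $\zeta_\sigma>0$.

For an even grid index $k_0$, combine $s_{i,k}>s_{i,k}-s_{i,k_0}$ with (8) and $x_{i,k}s_{i,k}\le2$. This gives

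$$x_{i,k}\le\frac3{(k-\lambda_i)^2-(k_0-\lambda_i)^2}\qquad\text{whenever the denominator is positive.} \tag{13}$$

For part 1, let $k_0$ be an even integer nearest to $\lambda_0$. Then $x_{0,k}\le4/(k-\lambda_0)^2$ for $|k-\lambda_0|\ge2$, and $\sum_kx_{0,k}=100$ by (R1). So $\sum_k|k-\lambda_0|x_{0,k}=O(\ln n)$. In part 2, the denominator in (13) is at least $2N|k-k_0|$.

For part 3, note that by part 2 the idle blocks contribute $O(L\ln n/N)=o(1)$ to $P_\sigma(x)$. If $\lambda_i$ is even, (13) with $k_0=\lambda_i$ gives $P_\sigma(x)\le3\pi^2/4+o(1)<8$. Then $x_\sigma>41$ by (12), and $s_\sigma<1/20$.

Let $\lambda_i$ be odd, and suppose that $s_\sigma\le1/4$. For even $k$,

$$s_{i,k}>s_{i,k}-s_{i,\lambda_i}=\theta(k-\lambda_i)^2-\zeta_\sigma\ge\tfrac12(k-\lambda_i)^2 .$$

So the even variables of block $i$ sum to at most $\pi^2<10$. By (R1), $P_\sigma(x)>90$, which contradicts (12). ∎

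We can now improve the bound $B\le3\kappa$.

**Lemma 5.3.** *We have $B=O(1/L)$. Consequently, $\sum q_{\sigma_0}^2$, $\sum q_{\sigma_1}^2$, $\sum p_D^2$ and $\sum p_R^2$ are $O(1/L)$, and $\sum p_{i,k}^2\le8$ for every grid variable. Moreover, the changes between any two points of the path satisfy*

$$|\Delta x_{H_0}|+|\Delta s_{H_0}|=O\big(a+|\Delta\lambda_0|/\sqrt n\big). \tag{14}$$

*Proof.* We first bound $\sum z\delta$. Let $\rho_j^-:=\max\{-\rho_j,0\}$. Lemma 5.1 gives $n\delta\le n+\sum_{j\text{ heavy}}u_j\ln u_j$, and (2) gives $z\ln u_j\le z\delta+\rho_j^-$. The heavy $u_j$ sum to less than $n/2$, so each step satisfies

$$z\delta\le2z+\frac2n\sum_{j\text{ heavy}}u_j\rho_j^- .$$

By (5) and (11), a step increases $x_js_j$ by at most $4u_j^*z(\delta+1)$. The total increase is therefore at most $u_j^*$, and the total decrease is at most $2u_j^*$. When $-2<\rho_j<0$, (5) shows that the product decreases by at least $x_js_j\rho_j^-/2\ge u_j\rho_j^-/3$. Hence $\sum u_j\rho_j^-\le6u_j^*$ for each $j$, and

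$$\sum z\delta\le2Z_{L+1}+\frac{12}n\sum_{j\text{ heavy}}u_j^*=O(1/L).$$

Next we bound $\sum\alpha^2$. Estimate (14) follows from (9), (R3) and Lemma 5.2(1). Within one step, $s_{\sigma_0}$ is monotone. By Lemma 5.2(3), $\lambda_0$ cannot pass three consecutive integers in that step, so $|\Delta\lambda_0|\le3$. Now (14) gives $\rho_{H_0}=O(a)$, and therefore

$$\alpha=z(\delta-\ln u_{H_0})-\rho_{H_0}\le z\delta+z+O(a)=O(1/L).$$

Since $\sum\alpha\le\kappa$, we get $\sum\alpha^2=O(1/L)$. Thus $B=O(1/L)$.

Finally, $\ln(u_j^*/u_j)$ is at most $O(n^{-1/11})$ for a sensor, at most $O(B)$ on $D$ and $R$, and at most $\ln2+o(1)$ for a grid variable. The bounds on the sums of squares follow from (11) and (4). ∎

**Lemma 5.4.** *Let $1\le i\le L$. Then $\lambda_i\ge5N$ at every point with $Z\le Z_i$, and $\lambda_i\le N$ at every point with $Z\ge Z_{i+1}$.*

*Proof.* Write $H:=H_i$. We have $m_ix_H^*=(2+o(1))W$ and $N^2\le\kappa W$. So (R3) gives, between any two points,

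$$\frac{|\Delta x_H|}{x_H^*}\le O(\kappa)\sum_k|\Delta x_{i,k}|+O\big(|\Delta x_D|+|\Delta x_R|\big). \tag{15}$$

By (R1) and Lemma 5.1, it follows that $x_H=x_H^*(1+O(\kappa))$ on the whole path.

We prove the second claim first. By (6), $\ln u_H^+\le(1-z)\ln u_H+z\delta+\alpha^2$. Since $Z\le1$ and $\ln u_H^*\ge\ell_i$, induction gives

$$\ln u_H\le\exp(-Z)\ln u_H^*+B\le\ln u_H^*-Z\ell_i/2+B.$$

For $Z\ge Z_{i+1}$ we get $u_H/u_H^*\le\exp(B-1/(2\kappa))=O(\kappa)$. Hence $s_H=O(\kappa)$, and $\lambda_i\le N$ by (9).

For the first claim, note that initially $\lambda_i=(8+o(1))N$. Suppose that $\lambda_i$ first equals $5N$ at a point with $Z\le Z_i$, and take all sums up to that point. By Lemma 5.2(2), up to that point $x_{i,k}\le\bar x_k$, where $\bar x_{4N}:=100$ and $\bar x_k:=2/(N(4N-k))$ otherwise. These bounds sum to at most $101$. Apply (15) to each step and use Minkowski's inequality and Lemma 5.3:

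$$\Big(\sum p_H^2\Big)^{1/2}\le O(\kappa)\sum_k\bar x_k\Big(\sum p_{i,k}^2\Big)^{1/2}+O(L^{-1/2})=O(\kappa).$$

Also $|\ln u_H|\le\ell_i+1$, so

$$\sum|\rho_H|\le\sum\alpha+\sum z\delta+Z_i(\ell_i+1)=O(\kappa).$$

Since $q_H=\rho_H-p_H$, we get $\sum q_H^2=O(\kappa^2)$. By (4),

$$\ln\frac{x_Hs_H}{x_H^*s_H^*}=\sum\big(\rho_H-\omega(p_H)-\omega(q_H)\big)=O(\kappa).$$

Therefore $s_H=1+O(\kappa)$ and $\lambda_i=8N(1+O(\kappa))$, which contradicts $\lambda_i=5N$. ∎

**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $n$. In the LP problem of Section 4, let $(x^*,s^*)\in\mathcal N$ be a second iterate of the exact plane search from the central point $(x^0,s^0)$. Then every sequence of entropic steps from $(x^*,s^*)$ that reduces the duality gap to at most two thirds of its value has at least $c_0\,n\ln\ln n$ steps.*

*Proof.* Let the stopped path have $K$ steps. By Lemma 5.3, the third alternative in (10) does not occur. We show that in both remaining cases, for some sensor $\sigma$, the function $\ln s_\sigma$ increases by at least $\ln5$ on each of $\Omega(\kappa\sqrt n)$ disjoint arcs of the path.

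**Case 1 ($\sum\alpha=\kappa$).** At the end of the path, $\mu\le\exp(-\kappa)\mu^*$ and $u_{H_0}=1+o(1)$. So $x_{H_0}s_{H_0}$ has decreased by at least $\kappa/2$. By (14), $\lambda_0$ has moved by $\Omega(\kappa\sqrt n)$. By Lemma 5.2(3), each passage from an even integer to the following odd one gives an arc for $\sigma_0$.

**Case 2 ($Z=Z_{L+1}$).** For $1\le i\le L$, consider the part of the path between the first moments at which $Z=Z_i$ and $Z=Z_{i+1}$. By Lemma 5.4, $\lambda_i$ moves there from at least $5N$ to at most $N$, while the other blocks attached to $\sigma_1$ are idle. Lemma 5.2(3) gives $N$ arcs for $\sigma_1$. In total there are $LN=\Omega(\sqrt{\kappa n})$ arcs.

Within a step, $\ln s_\sigma$ is monotone and increases by at most $|q_\sigma|$. By the Cauchy–Schwarz inequality and Lemma 5.3,

$$\Omega(\kappa\sqrt n)\le\sum|q_\sigma|\le\Big(K\sum q_\sigma^2\Big)^{1/2}=O\big(\sqrt{K/L}\big).$$

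Hence $K=\Omega(\kappa^2nL)$. Since $\kappa$ is an absolute constant, the theorem follows. ∎

Combining Theorems 3.1 and 5.1 with $\delta_0\le\ln n$ and $\mu^*=1-o(1)$ gives two consequences.

**Corollary 5.1.** *Over all LP problems with $n$ variables and all starting points in $\mathcal N$, the worst-case number of iterations needed to halve the duality gap is $\Theta(n\ln\ln n)$. This holds for the shortest sequence of entropic steps, and also for longest steps with any fixed weight $\eta>0$.*

**Corollary 5.2.** *There are LP problems with $n$ variables, $O(\ln\ln n)$ equations and real data, and central starting points, from which the exact plane search needs $\Omega(n\ln\ln n)$ iterations to halve the duality gap. From the same points, longest steps with any fixed weight $\eta>0$ need $O(n)$ iterations.*

## 6. Conclusion

We determined the worst-case cost of halving the duality gap with entropy based directions in $\mathcal N_\infty^-(1/2)$. From arbitrary points of this neighborhood, no rule for $\alpha$ and $\eta$ attains the $O(n)$ bound of the classical direction, even with unlimited look-ahead. To attain it one has to leave the family, as Theorem 4.2 of [4] does. From central points, the exact plane search can be asymptotically slower than a fixed weight. By Theorem 3.1, restricting the search to a fixed interval of positive weights restores the bound $O(n\ln(1/\epsilon))$ for central starts.

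Our lower bound is asymptotic and its constant is very small, so it does not conflict with the experiments in [4]. It concerns the feasible-start algorithm applied directly to (P) and (D), and we have not analyzed the self-dual embedding of these problems. The worst-case cost of halving the gap with the exact plane search lies between $\Omega(n\ln\ln n)$ and $O(n\sqrt{\ln n})$. Can the overshoot of Proposition 4.1 be made to recur often enough to reach the upper bound? We leave this question open.

## References

[1] W. Ai and S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, *SIAM J. Optim.* 16 (2005), 400–417.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* 2 (2018), 140–178.

[3] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Program.* 113 (2008), 1–14.

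[4] M. Karimi, S. Luo and L. Tunçel, Primal-dual entropy-based interior-point algorithms for linear optimization, *RAIRO Oper. Res.* 51 (2017), 299–328. Numbering as in arXiv:1410.8226.

[5] M. Kojima, S. Mizuno and A. Yoshise, A primal-dual interior point algorithm for linear programming, in *Progress in Mathematical Programming*, Springer, 1989, 29–47.

[6] S. Mizuno, M. J. Todd and Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, *Math. Oper. Res.* 18 (1993), 964–981.

[7] M. Mut and T. Terlaky, A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes, Optimization Online, 2014.

[8] M. J. D. Powell, On the number of iterations of Karmarkar's algorithm for linear programming, *Math. Program.* 62 (1993), 153–197.

[9] M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.* 62 (1996), 233–252.

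[10] L. Tunçel and M. J. Todd, On the interplay among entropy, variable metrics and potential functions in interior-point algorithms, *Comput. Optim. Appl.* 8 (1997), 5–19.

## Appendix A. Deferred proofs

**Proof of Lemma 2.2.** Positivity is preserved by convexity. For each $j$ we need

$$u_j(1+\varphi p_j)(1+\varphi q_j)\ge(1-\varphi\alpha)/2,$$

which holds at $\varphi=0$ and $\varphi=1$. If $p_jq_j\le0$, the left side is concave in $\varphi$, and we are done. If $p_jq_j>0$ and $\rho_j\ge-\alpha$, the left side is at least $u_j(1-\varphi\alpha)$.

In the remaining case, $p_j,q_j<0$ and $u_j>\exp(\delta)\ge1$. If $p_j,q_j\ge-\alpha$, the left side is at least $(1-\varphi\alpha)^2\ge(1-\varphi\alpha)/2$. Otherwise, the left side divided by $1-\varphi\alpha$ is decreasing in $\varphi$, and the inequality at $\varphi=1$ suffices. ∎

**Proof of Lemma 3.2.** Let $\psi_j:=\ln(2u_j)\in[0,M]$. Since $\psi_j\le2u_j-1$,

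$$u_j\psi_j=(u_j-\tfrac12)\psi_j+\tfrac12\psi_j\le(u_j-\tfrac12)(M+1).$$

Averaging gives $\bar\delta\le(M+1)/2$. We have $\rho_j=-\alpha-z(\psi_j-\bar\delta)>-2$. At an index with $\psi_j=M$, this gives $z(M-1)/2\le2$, which is the first claim.

By (6), $\ln(2u_j^+)\le\psi_j+z\bar\delta+\omega(-\alpha)$. Hence

$$\bar\delta^+\le\frac1n\sum_ju_j^+\psi_j+z\bar\delta+\omega(-\alpha).$$

Let $\mathbb E$ denote the average with weights $u_j/n$, so that $\mathbb E[(\psi-\bar\delta)\psi]=\Gamma$. By (5) and $\psi\ge0$,

$$\frac{1-\alpha}n\sum_ju_j^+\psi_j\le\mathbb E\Big[\Big(1+\rho+\frac{\rho^2}4\Big)\psi\Big]\le(1-\alpha)\bar\delta-z\Gamma+\frac{\alpha^2\bar\delta+2\alpha z\Gamma+z^2M\Gamma}4 .$$

Finally, (4) and $\bar\delta\ge\ln2$ give $\omega(-\alpha)\le\frac34\alpha^2\bar\delta/(1-\alpha)$. These three estimates together prove the second claim. ∎

**Proof of Lemma 4.1.** Both $X^0f$ and $X^1h$ vanish on the grid variables and on $H_0$. The entry of each at a sensor is $100$ times its entry on $D$. This settles (R1), (R2), and (R3) for $i=0$. For bounded $r$, all indices other than the stoppers satisfy

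$$|f_j|,|g_j|\le a\,n^{o(1)},\qquad h_j=(1+O(a))f_j(f_j+a). \tag{16}$$

Row (R4) requires

$$\sum_jf_jg_j=0\qquad\text{and}\qquad\sum_j(1+f_j)g_jh_j=0.$$

The first equation reads

$$|R|\,r(1+r)=\frac{|D|+2}4-\sum_{i=1}^Lm_i\big(\exp(\ell_i)+\exp(\ell_i/2)\big)-\frac{(1-a)/2+t(t+a)}{a^2}.$$

Its right side is $(1/4+o(1))|R|$, uniformly for $t\in[1/4,1/2]$. So it has a positive root $r(t)=(\sqrt2-1)/2+o(1)$ that is continuous in $t$.

With this choice of $r$, the indices other than the stoppers contribute at most $a^3n^{1+o(1)}=o(1)$ in absolute value to the second sum. That sum therefore equals

$$\frac1{\sqrt2}\Big(1-\frac1{\sqrt2}\Big)\ln2+t(1+t)\ln(1-t^2)+o(1).$$

The first term lies in $(0.14,0.15)$. The second exceeds $-0.03$ at $t=1/4$ and is below $-0.21$ at $t=1/2$. By continuity, the sum vanishes for some $t$ in between.

For $i\ge1$, row (R3) imposes two linear equations on $(\beta_i,\gamma_i)$. Divide them by $a$ and $a^2$, respectively. By (16), they become

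$$-\tfrac12\beta_i+r\gamma_i=m_i\exp(\ell_i/2)=o(W),$$

$$-\big(\tfrac14+o(1)\big)\beta_i+\big(\tfrac14+o(1)\big)\gamma_i=(1+o(1))W.$$

Since $0.2<r<0.21$, this system is nonsingular. Its solution is $\gamma_i=(4+o(1))W/(1-2r)$ and $\beta_i=(2r+o(1))\gamma_i$. ∎

**Proof of Proposition 4.1.**

*The first iteration.* At the central point, $\rho=-\alpha e$ for every $z$. We have $AX^0f=0$, the vector $S^0g$ is row (R4), and $f+g=-ae$. Hence $(p,q)=(\alpha/a)(f,g)$. The neighborhood condition at $j_1$ is

$$1-\alpha-\frac{\alpha^2}{a^2}\cdot\frac{1-a}2\ge\frac{1-\alpha}2,$$

which holds exactly when $\alpha\le a$. The value $\alpha=a$ leads to $(x^1,s^1)>0$, where $u_j^1=\exp(-h_j)\in[1/2,2]$. So this is the first iterate.

From now on, $\delta$ is the entropy of this point. In the sum $n\delta=\sum_j(u_j^1\ln u_j^1-u_j^1+1)$, the stoppers contribute $\Theta(1)$. By (16), the other indices contribute at most $a^4n^{1+o(1)}=o(1)$. Hence $\delta=\Theta(1/n)$.

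*The directions at $(x^1,s^1)$.* Here (2) reads $\rho=zh-a\xi e$, where $\xi:=(\alpha-z\delta)/a$. By Lemma 4.1, the solution of (1) for the right-hand side $h$ is $(p,q)=(h,0)$.

The previous displacement has relative coordinates $\tilde p_j:=f_j/(1+f_j)$ and $\tilde q_j:=g_j/(1+g_j)$ at the new point. So the solution for the right-hand side $-ae$ is $(\tilde p+p',\tilde q+q')$, where $(p',q')$ is the solution for

$$\rho'_j:=\frac{f_j^2}{1+f_j}+\frac{g_j^2}{1+g_j}.$$

We claim that $\|q'\|_2\le n^{-1/10+o(1)}$. Write $d:=S^1q'$ as a combination of the rows of $A$, with coefficient $\tau'$ on (R4). Eliminating the coefficients of (R3) gives

$$|R|\,d_R+\sum_{i=1}^L\gamma_id_{H_i}=\tau'\Big(|R|\,g_R+\sum_{i=1}^L\gamma_ig_{H_i}\Big).$$

The bracket is at most $-a|R|$, because $\gamma_i>0$ and $g_R,g_{H_i}\le-a$. Every group $G$ has $n^{1-o(1)}$ members, so $|d_G|\le n^{-1/2+o(1)}\|q'\|_2$. Since $\sum_i\gamma_i=O(n)$, we get $|\tau'|\le n^{-1/10+o(1)}\|q'\|_2$.

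At the stoppers, $q'_j=O(|\tau'|)$ and $\rho'_j=O(1)$. The other entries of $\rho'$ have Euclidean norm at most $a^2n^{1/2+o(1)}=n^{-3/10+o(1)}$. By (3),

$$\tfrac12\|q'\|_2^2\le\sum_ju_j^1(q_j')^2=\sum_ju_j^1q_j'\rho_j'\le n^{-1/10+o(1)}\|q'\|_2,$$

which proves the claim.

*The admissible pairs.* A step $(\alpha,z)$ has $q=\xi(\tilde q+q')$. We have $\tilde q_{j_1}=\sqrt2-1+o(1)$ and $-2\le\tilde q_{j_2}\le-1/3$. So positivity of the new slacks at the stoppers forces $|\xi|\le4$. At all other indices it follows that $q_j=O(n^{-1/11})$, and

$$(1-\alpha)u_j^+=u_j^1(1+q_j)(1+zh_j-a\xi-q_j). \tag{17}$$

Let $z^\circ:=1/(2|h_D|)=(2+O(a))a^{-2}$, and note that $h_D<0$. Positivity of $x_D^+$ gives $z\le3z^\circ$, and hence $\alpha=z\delta+a\xi=O(n^{-1/5})$. In particular, the admissible set is compact. The condition $u_D^+\ge1/2$ in (17) now gives

$$z\le z^\circ\big(1+O(n^{-1/11})\big).$$

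*The optimal pairs.* The pair $(z^\circ\delta,z^\circ)$ has $\xi=0$ and $q=0$, and it is admissible. Indeed, on $D$ and the sensors we have $u_j^1>1$ and $1+z^\circ h_j=1/2$, while $h_j\ge0$ everywhere else. Every optimal pair therefore satisfies $z\delta+a\xi\ge z^\circ\delta$, so

$$z\ge z^\circ-O(an)=z^\circ\big(1-O(n^{-1/5})\big).$$

By (16), every optimal pair thus has

$$zh_j=\big(2+O(n^{-1/11})\big)\,f_j(f_j+a)/a^2$$

at all indices other than the stoppers. Substituting this in (17), and using $r(1+r)=1/4+o(1)$, gives the stated values of $u_j^*$. At the stoppers, $q_j=O(1)$ and $\rho_j=O(z^\circ)$, so $u_j^*=O(n^{4/5})$. Finally, $\mu^*=(1-a)(1-\alpha)=1-o(1)$, and $s_G^*=(1+g_G)(1+q_G)=1+o(1)$ for every group $G$. ∎
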